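# Harnack and Wilks Inequalities for Means of the Dirichlet-Ferguson Measure in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf I_\beta$ be a vector of $d$ means of the Dirichlet-Ferguson measure with total mass $\beta$, and let $K$ be the associated empirical likelihood functional. We assume only the logarithmic moment condition under which the means exist. We prove that, for $\beta'<\beta$, the law of $\mathbf I_\beta$ has a density with respect to that of $\mathbf I_{\beta'}$ bounded by $(\beta/\beta')^{d+1/2}e^{-(\beta-\beta')K}$. Hence the exponential moments of the Wilks statistic $2\beta K(\mathbf I_\beta)$ never exceed those of a chi-square law with $2d+1$ degrees of freedom, a number which cannot be lowered below $2d$. We also prove that the mean of the statistic is at most $2d$, which is optimal. The density bound comes from an inequality, with optimal exponent, for all Lévy processes of the multivariate Thorin class.

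*Key words and phrases.* Dirichlet-Ferguson measure; empirical likelihood; Harnack inequality; Thorin class; Wilks theorem.

## 1. Introduction

Fix a probability measure $\alpha$ on a Polish space $\mathbb X$ and, for $\beta>0$, let $\eta_\beta$ be the Dirichlet-Ferguson measure with parameter $\beta\alpha$ (Ferguson (1973)). For a measurable $\mathbf h:\mathbb X\to\mathbb R^d$, the vector of means
$$\mathbf I_\beta:=\int_{\mathbb X}\mathbf h(y)\,\eta_\beta(\mathrm dy)$$
exists exactly when
$$\int_{\mathbb X}\log(1+\|\mathbf h\|)\,\mathrm d\alpha<\infty, \tag{1.1}$$
see Feigin and Tweedie (1989). This is our only assumption on $(\alpha,\mathbf h)$. The setting includes posterior means and the Bayesian bootstrap of Rubin (1981). The exact distribution theory is surveyed in Lijoi and Prünster (2009).

Torrisi (2023) bounded smooth and convex distances between such vectors and a Gaussian vector, in terms of third and fourth moments of $\mathbf h$ and of powers of $d$. Bounds of this kind are additive, so they say little about tails. They also need $\beta$ to be large compared with $d$, and this is unavoidable: see Katsevich (2023) for the Dirichlet distribution and Zhilova (2026) for sums of independent vectors. We ask which part of the Gaussian picture holds for every $d$, every $\beta$ and every base measure.

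The answer is expressed through the function
$$K(x):=\sup_{l\in\mathcal A}\Big\{\int_{\mathbb X}\log l(\mathbf h)\,\mathrm d\alpha+1-l(x)\Big\}\in[0,\infty],\qquad x\in\mathbb R^d, \tag{1.2}$$
where $\mathcal A$ is the set of affine maps $l:\mathbb R^d\to\mathbb R$ with $\operatorname{ess\,inf}_\alpha l(\mathbf h)>0$. If $\beta\alpha$ is the counting measure of a sample, $\beta K$ is minus the log empirical likelihood ratio of Owen (1990), see Section 5. If $\mathbf h$ is bounded and centered, with positive definite covariance $\Sigma$, then $2K(x)\sim\langle x,\Sigma^{-1}x\rangle$ as $x\to0$. The Central Limit Theorem then gives the Wilks limit $2\beta K(\mathbf I_\beta)\to\chi^2_d$ in law, as $\beta\to\infty$.

We prove in Theorem 4.4 that, under (1.1),
$$\mathbb P(\mathbf I_\beta\in\mathrm dx)\le\Big(\frac{\beta}{\beta'}\Big)^{d+1/2}e^{-(\beta-\beta')K(x)}\,\mathbb P(\mathbf I_{\beta'}\in\mathrm dx),\qquad 0<\beta'<\beta, \tag{1.3}$$
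and
$$\mathbb E\big[e^{\lambda\beta K(\mathbf I_\beta)}\big]\le(1-\lambda)^{-d-1/2}\quad(0<\lambda<1),\qquad \mathbb E[\beta K(\mathbf I_\beta)]\le d. \tag{1.4}$$
The bound on the mean is optimal for every $d$ and $\beta$. The best exponent lies between $d$ and $d+1/2$, and we do not close this gap. For integrals against the gamma process the exponent we obtain is exactly optimal.

For non-atomic $\alpha$ the laws of $\eta_\beta$ and $\eta_{\beta'}$ are mutually singular (Korwar and Hollander (1973)), so even the boundedness of the density in (1.3) is a finite-dimensional effect. Ordinary sample means satisfy nothing like (1.4): for one uniform draw from $N$ points of a circle, the Cramér transform equals $\log N$. Note also that $K\equiv0$ if the law of $\mathbf h$ is not carried by a half-space. In that case (1.4) is trivial, but (1.3) is not.

Large deviations of $\eta_\beta$ were studied by Lynch and Sethuraman (1987) and Ganesh and O'Connell (2000). The closest non-asymptotic results concern a single mean, that is, a half-space. Perrault et al. (2024) bound the cumulant generating function by its large deviation limit, which gives the tail bound $e^{-\beta K}$. Belomestny et al. (2023) obtain Gaussian-type tail bounds in terms of $\sqrt{2\beta K}$ for finitely supported parameters with large extreme atoms. Agrawal (2020) proved an analogue of (1.4) for the multinomial law, with exponent equal to the number of cells minus one. Letac and Piccioni (2018) compare $\mathbf I_\beta$ and $\mathbf I_{\beta'}$ in the convex order. We know of no earlier bound of the form (1.3) or (1.4) that depends on $d$ alone.

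We call (1.3) a Harnack inequality because, like that of Li and Yau (1986), it compares a kernel at two times through a power of their ratio and an action term. Ours runs in the opposite direction of time and concerns only the kernel.

For the proof we write each jump of the gamma process as a random scale times an exponential variable, a classical device (see Bondesson (1992)). Given the scales, the density is a multivariate exponential spline. We use a smoothed form of the recurrence of Micchelli (1980), with conditional expectations as coefficients. After the Mecke formula is applied, the integral over the scale turns out to be that of an exact derivative, and its value has a sign.

Sections 2 and 3 collect the tools. The main results are stated and proved in Section 4 and applied in Section 5. The Appendix contains the proofs of two lemmas.

## 2. The Dirichlet-Ferguson measure

Let $\gamma_\beta=\sum_k\tau_k\delta_{y_k}$ be the gamma process, where $\{(y_k,\tau_k)\}$ is a Poisson process with intensity $\beta\alpha(\mathrm dy)\,\tau^{-1}e^{-\tau}\mathrm d\tau$. For complex-valued $g$ with $\operatorname{ess\,sup}\operatorname{Re}g<1$ and $\int\log(1+|g|)\,\mathrm d\alpha<\infty$,
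$$\mathbb E\exp\Big(\int g\,\mathrm d\gamma_\beta\Big)=\exp\Big(-\beta\int\log(1-g)\,\mathrm d\alpha\Big). \tag{2.1}$$
We use two standard facts, see Ferguson (1973) and Lijoi and Prünster (2009).

(F1) The total mass $T_\beta:=\gamma_\beta(\mathbb X)$ is gamma distributed with shape $\beta$. The measure $\eta_\beta:=\gamma_\beta/T_\beta$ is Dirichlet-Ferguson with parameter $\beta\alpha$ and is independent of $T_\beta$.

(F2) If $Y$ has law $\eta_\beta$ given $\eta_\beta$, then $Y$ has law $\alpha$ and, given $Y$, the measure $\eta_\beta$ is Dirichlet-Ferguson with parameter $\beta\alpha+\delta_Y$.

We put $\mathbf H:=(1,\mathbf h)$ and
$$\mathbf S_\beta:=\int\mathbf H\,\mathrm d\gamma_\beta=T_\beta\,(1,\mathbf I_\beta)\in\mathbb R^{d+1}. \tag{2.2}$$

## 3. Preliminaries

### 3.1. The Thorin class

The Thorin class $\mathcal T(\mathbb R^n)$ is the weak closure of the set of laws of finite sums $\sum_jG_jh_j$, with $h_j\in\mathbb R^n$ and independent gamma variables $G_j$. By Barndorff-Nielsen, Maejima and Sato (2006), it consists exactly of the infinitely divisible laws whose Lévy measure has the form
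$$\nu(B)=\int_{S^{n-1}}\pi(\mathrm d\xi)\int_0^\infty\mathbf 1_B(r\xi)\,\frac{k_\xi(r)}{r}\,\mathrm dr,\qquad k_\xi\text{ completely monotone}. \tag{3.1}$$
In particular it contains all Gaussian and stable laws. A *Thorin process* is a Lévy process $\{X_t\}$ such that the law of $X_1$ is in $\mathcal T(\mathbb R^n)$. We write
$$\Lambda(\theta):=\log\mathbb E e^{\langle\theta,X_1\rangle},\qquad\Lambda^*(z):=\sup_{\theta}\{\langle\theta,z\rangle-\Lambda(\theta)\}.$$

**Lemma 3.1.** *Let $\{X_t\}$ be a Thorin process and $\Lambda(\theta)<\infty$. Then the measures $e^{\langle\theta,z\rangle-t\Lambda(\theta)}\mathbb P(X_t\in\mathrm dz)$, $t>0$, are the marginals of a Thorin process.*

The proof is in the Appendix.

### 3.2. Gamma variables

With $\psi$ the digamma function, set
$$\omega(u):=u-1-\log u\ge0,\qquad c(a):=\frac{a^ae^{-a}}{\Gamma(a+1)},\qquad\kappa(a):=a(\log a-\psi(a)).$$
Both $c(a)$ and $\kappa(a)$ tend to $1$ as $a\to0$. Since $a(\log c)'(a)=\kappa(a)-1$, the classical inequality $\kappa>1/2$ gives
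$$c(a')/c(a)\le\sqrt{a/a'},\qquad 0<a'<a. \tag{3.2}$$
If $G$ is gamma distributed with shape $a$ and unit scale, then $G/a$ has density
$$g_a(u)=a\,c(a)\,u^{-1}e^{-a\omega(u)},\qquad u>0. \tag{3.3}$$
Therefore, for $0<\lambda<1$,
$$\mathbb E e^{\lambda a\omega(G/a)}=\frac{c(a)}{(1-\lambda)\,c((1-\lambda)a)},\qquad\mathbb E[a\,\omega(G/a)]=\kappa(a). \tag{3.4}$$

### 3.3. Exponential averages and the Mecke formula

For $v\in\mathbb R^n$ and a bounded $q\in C^1(\mathbb R^n)$ with bounded gradient, define
$$R_vq(z):=\int_0^\infty q(z-\tau v)\,e^{-\tau}\,\mathrm d\tau,\qquad\text{so that}\qquad R_v^2q(z)=\int_0^\infty q(z-\tau v)\,\tau e^{-\tau}\,\mathrm d\tau.$$
Integration by parts in $\tau$ gives
$$\langle v,\nabla R_vq\rangle=q-R_vq,\qquad b\,\frac{\partial}{\partial b}R_{bv}q=R_{bv}^2q-R_{bv}q. \tag{3.5}$$

For a Poisson process $\Pi$ with $\sigma$-finite intensity $M$, the Mecke formula (Last and Penrose (2018), Theorem 4.1) reads
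$$\mathbb E\sum_{w\in\Pi}F(w,\Pi)=\int\mathbb E F(w,\Pi+\delta_w)\,M(\mathrm dw).$$
It holds whenever one side is finite with $|F|$ in place of $F$.

### 3.4. An entropy lemma

Let $D$ denote relative entropy, and set $J(P,P'):=D(P\|P')+D(P'\|P)$.

**Lemma 3.2.** *Assume (1.1). Let $Y$ have law $\alpha$ and let $E$ be standard exponential, with $Y$, $E$, $\gamma_\beta$ independent. Then the laws $P$ of $(Y,\mathbf S_\beta)$ and $P'$ of $(Y,\mathbf S_\beta+E\,\mathbf H(Y))$ satisfy $\beta J(P,P')\le d+1$.*

This lemma is needed only for the bound on the mean. It is proved in the Appendix.

## 4. Harnack and Wilks inequalities

### 4.1. A monotonicity formula

Let $\varphi(z):=e^{-\|z\|^2/2}$. The dimension plays no role in the following statement, which is the core of the paper.

**Proposition 4.1.** *Let $X_t=\sum_{j=1}^NG_j(t)h_j$, where $h_j\in\mathbb R^n$ and the $G_j$ are independent gamma subordinators, $G_j(t)$ having shape $ta_j$ and unit scale. Then, for every $x\in\mathbb R^n$, the function $t\mapsto\mathbb E\varphi(tx-X_t)$ is non-increasing on $(0,\infty)$.*

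*Proof.* Put $p_t(z):=\mathbb E\varphi(z-X_t)$. By the form of the generator of $X$,
$$\partial_tp_t(z)=\sum_ja_j\int_0^\infty\big(p_t(z-\tau h_j)-p_t(z)\big)\frac{e^{-\tau}}{\tau}\,\mathrm d\tau. \tag{4.1}$$
Both $\partial_tp_t$ and $\nabla p_t$ are jointly continuous. So it suffices to prove that
$$t\,\partial_tp_t(z)+\langle z,\nabla p_t(z)\rangle\le0 \tag{4.2}$$
for fixed $t>0$ and $z\in\mathbb R^n$.

*Step 1: Conditioning on the scales.* We have
$$\frac{e^{-\tau}}{\tau}=\int_0^1\frac1b\,e^{-\tau/b}\,\frac{\mathrm db}{b}. \tag{4.3}$$
Let $\Pi=\{(j_k,b_k)\}$ be a Poisson process on $\{1,\dots,N\}\times(0,1]$ with intensity $ta_j\,\mathrm db/b$. Put $v_k:=b_kh_{j_k}$, and let $E_k$ be independent standard exponential marks. By (4.3), the points $(j_k,b_kE_k)$ form a Poisson process with intensity $ta_j\tau^{-1}e^{-\tau}\mathrm d\tau$. We may therefore take $X_t=\sum_kE_kv_k$. The variable $A:=\sum_kE_k\|v_k\|$ is a finite combination of gamma variables, so $\mathbb EA^2<\infty$.

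Define the smooth and strictly positive random function
$$q(\cdot):=\mathbb E[\varphi(\cdot-X_t)\mid\Pi].$$
Then $p_t=\mathbb Eq$ and $\nabla p_t=\mathbb E\nabla q$. Adding a point $(j,b)$ to $\Pi$ replaces $q$ by $R_{bh_j}q$. A size-biased exponential variable is a sum of two independent ones, and so
$$\mathbb E[E_k\,\varphi(z-X_t)\mid\Pi]=R_{v_k}q(z). \tag{4.4}$$
From now on all functions are evaluated at $z$. Since $\varphi\le1$ and $\|w\|^2\varphi(w)\le1$, the Cauchy-Schwarz inequality gives
$$\|\nabla q\|\le\sqrt q\le1,\qquad\sum_k\|v_k\|\,R_{v_k}q=\mathbb E[A\varphi(z-X_t)\mid\Pi]\le\sqrt{q\,\mathbb E[A^2\mid\Pi]}.$$
Hence
$$\mathbb E\sum_k\Big(\frac{R_{v_k}q}{q}+1\Big)\,|\langle v_k,\nabla q\rangle|\le\sqrt{\mathbb EA^2}+\mathbb EA<\infty.$$
This justifies every use of the Mecke formula and of Fubini's theorem below.

*Step 2: The two derivatives.* By (4.1), (4.3), the first identity in (3.5) and the Mecke formula,
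$$t\,\partial_tp_t=t\sum_ja_j\int_0^1\mathbb E[R_{bh_j}q-q]\,\frac{\mathrm db}{b}=-\mathbb E\sum_k\langle v_k,\nabla q\rangle. \tag{4.5}$$
Next, $\nabla\varphi(w)=-w\varphi(w)$ and (4.4) give
$$z\,q=\sum_kv_k\,R_{v_k}q-\nabla q.$$
Taking the inner product with $\nabla q/q$, we find
$$\langle z,\nabla q\rangle=\sum_k\frac{R_{v_k}q}{q}\,\langle v_k,\nabla q\rangle-\frac{\|\nabla q\|^2}{q}. \tag{4.6}$$
By (4.5) and (4.6), the left-hand side of (4.2) equals $\mathfrak S-\mathbb E[\|\nabla q\|^2/q]$, where
$$\mathfrak S:=\mathbb E\sum_k\Big(\frac{R_{v_k}q}{q}-1\Big)\langle v_k,\nabla q\rangle.$$

*Step 3: Integration over the scale.* By the Mecke formula and the first identity in (3.5),
$$\mathfrak S=t\sum_ja_j\,\mathbb E\int_0^1\Big(\frac{R^2_{bh_j}q}{R_{bh_j}q}-1\Big)\big(q-R_{bh_j}q\big)\,\frac{\mathrm db}{b}.$$
Let $\rho_j(b):=R_{bh_j}q/q$. This is a positive $C^1$ function on $[0,1]$ with $\rho_j(0)=1$. By the second identity in (3.5), the first factor of the integrand is $b\rho_j'/\rho_j$. The inner integral is therefore
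$$q\int_0^1(1-\rho_j)\,\frac{\rho_j'}{\rho_j}\,\mathrm db=-q\,\omega(\rho_j(1)).$$
We conclude that
$$t\,\partial_tp_t+\langle z,\nabla p_t\rangle=-t\sum_ja_j\,\mathbb E\Big[q\;\omega\Big(\frac{R_{h_j}q}{q}\Big)\Big]-\mathbb E\Big[\frac{\|\nabla q\|^2}{q}\Big].$$
Since $\omega\ge0$, this proves (4.2). □

### 4.2. Thorin processes

**Theorem 4.2.** *Let $\{X_t\}$ be a Thorin process in $\mathbb R^n$ and let $\mu_t$ be the law of $X_t/t$. Then:*

*(i) For $0<s<t$,*
$$\mu_t(\mathrm dz)\le(t/s)^n\,e^{-(t-s)\Lambda^*(z)}\,\mu_s(\mathrm dz). \tag{4.7}$$

*(ii) For $0<\lambda<1$, $\ \mathbb Ee^{\lambda\Lambda^*(X_1)}\le(1-\lambda)^{-n}$.*

*(iii) For every $n$ and $\lambda$, the bound in (ii) is the supremum of the left-hand side over $\mathcal T(\mathbb R^n)$. In particular, the exponent $n$ in (4.7) cannot be lowered.*

*Proof. Proof of Part (i).* We first show that
$$\mu_t\le(t/s)^n\mu_s. \tag{4.8}$$
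Let $X$ be as in Proposition 4.1, and let $\mathbf N$ be an independent standard Gaussian vector. Denote by $p_t^\varepsilon$ the density of $X_t+\varepsilon\mathbf N$. Proposition 4.1, applied to $X/\varepsilon$ and $x/\varepsilon$, shows that $p_t^\varepsilon(tx)$ is non-increasing in $t$. Hence, for bounded continuous $g\ge0$, so is
$$t^{-n}\,\mathbb E\,g\Big(\frac{X_t+\varepsilon\mathbf N}{t}\Big)=\int g(x)\,p_t^\varepsilon(tx)\,\mathrm dx.$$
Letting $\varepsilon\to0$ gives (4.8) for these processes. If Lévy processes converge in law at time one, they do so at each fixed time, and (4.8) is preserved under weak limits. Thus (4.8) holds for every Thorin process.

By (4.8), $\mu_t$ has a density $f$ with respect to $\mu_s$. Let $\Lambda(\theta)<\infty$ and put $L_\theta(z):=\langle\theta,z\rangle-\Lambda(\theta)$. Applying (4.8) to the process of Lemma 3.1 yields $e^{tL_\theta}\mu_t\le(t/s)^ne^{sL_\theta}\mu_s$, that is,
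$$f\le(t/s)^ne^{-(t-s)L_\theta}\qquad\mu_s\text{-a.e.}$$
The functions $L_\theta$ are continuous, so by the Lindelöf property their supremum $\Lambda^*$ is the supremum of countably many of them. This gives (4.7).

*Proof of Part (ii).* Take $t=1$ and $s=1-\lambda$ in (4.7). Then $\mu_1(\Lambda^*=\infty)=0$. Multiply by $e^{\lambda\Lambda^*}$ and integrate over $\{\Lambda^*<\infty\}$.

*Proof of Part (iii).* Let $X_1$ have independent gamma coordinates with shape $a$ and unit scale. Then $\Lambda^*(z)=\sum_ia\,\omega(z_i/a)$ on $(0,\infty)^n$. By (3.4), $\mathbb Ee^{\lambda\Lambda^*(X_1)}\to(1-\lambda)^{-n}$ as $a\to0$. □

*Remark 4.3.* Infinite divisibility is not enough for (4.8). For the compound Poisson process with unit rate and standard exponential jumps, $\mu_s([1,2])\le s(1-e^{-s})$, because gamma densities with integer shape are bounded by one. So $s^{-1}\mu_s([1,2])\to0$ as $s\to0$, while $\mu_1([1,2])>0$.

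### 4.3. Means of the Dirichlet-Ferguson measure

For $0<\beta'<\beta$ set
$$C_d(\beta',\beta):=\Big(\frac\beta{\beta'}\Big)^d\,\frac{c(\beta')}{c(\beta)}\le\Big(\frac\beta{\beta'}\Big)^{d+1/2},$$
where the inequality is (3.2).

**Theorem 4.4.** *Let $d\ge1$ and $\beta>0$, and assume (1.1). Let $\nu_\beta$ be the law of $\mathbf I_\beta$ and let $K$ be defined by (1.2). Then:*

*(i) For $0<\beta'<\beta$,*
$$\nu_\beta(\mathrm dx)\le C_d(\beta',\beta)\,e^{-(\beta-\beta')K(x)}\,\nu_{\beta'}(\mathrm dx).$$

*(ii) For $0<\lambda<1$,*
$$\mathbb Ee^{\lambda\beta K(\mathbf I_\beta)}\le C_d((1-\lambda)\beta,\beta)\le(1-\lambda)^{-d-1/2}.$$

*(iii) $\mathbb E[\beta K(\mathbf I_\beta)]\le d$.*

*(iv) For every $d$ and $\beta$ there is a sequence of pairs $(\alpha,\mathbf h)$, with $\alpha$ finitely supported, along which the expectation in (ii) tends to $(1-\lambda)^{-d}$ and that in (iii) tends to $d$.*

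*Proof. Proof of Part (i).* By (1.1), $\int\|\mathbf H\|\,\mathrm d\gamma_1<\infty$ almost surely. Approximating $\mathbf H$ by simple functions dominated by $\|\mathbf H\|$ shows that the law of $\mathbf S_1$ is in $\mathcal T(\mathbb R^{d+1})$. By (2.1), $\mathbf S_\beta$ has the law of the corresponding Thorin process at time $\beta$.

Given $u>0$ and $l\in\mathcal A$, define $\theta\in\mathbb R^{d+1}$ by $\langle\theta,(1,x)\rangle=1-l(x)/u$ for all $x$. By (2.1), $\Lambda(\theta)=\log u-\int\log l(\mathbf h)\,\mathrm d\alpha$. Hence
$$\langle\theta,(u,ux)\rangle-\Lambda(\theta)=\omega(u)+\int\log l(\mathbf h)\,\mathrm d\alpha+1-l(x).$$
Taking the supremum over $l$ gives $\Lambda^*(u,ux)\ge\omega(u)+K(x)$.

By (F1) and (2.2), in the coordinates $z=(u,ux)$ the law of $\mathbf S_\beta/\beta$ is $g_\beta(u)\,\mathrm du\,\nu_\beta(\mathrm dx)$. So Theorem 4.2(i) yields
$$g_\beta(u)\,\mathrm du\,\nu_\beta(\mathrm dx)\le\Big(\frac\beta{\beta'}\Big)^{d+1}e^{-(\beta-\beta')(\omega(u)+K(x))}g_{\beta'}(u)\,\mathrm du\,\nu_{\beta'}(\mathrm dx).$$
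By (3.3),
$$e^{-(\beta-\beta')\omega(u)}g_{\beta'}(u)=\frac{\beta'c(\beta')}{\beta c(\beta)}\,g_\beta(u).$$
The claim follows on integrating in $u$.

*Proof of Part (ii).* Take $\beta'=(1-\lambda)\beta$ and argue as for Theorem 4.2(ii).

*Proof of Part (iii).* Write the second component of the laws $P$ and $P'$ of Lemma 3.2 as $T(1,x)$. Let $Q$ and $Q'$ be the corresponding laws of $(Y,x)$. Given $Y$, the measure $\gamma_\beta+E\delta_Y$ is a gamma process with parameter $\beta\alpha+\delta_Y$. By (F1), $T$ is therefore independent of $(Y,x)$ under both laws, and is gamma distributed with shape $\beta$ under $P$ and $\beta+1$ under $P'$. The divergence $J$ of these two gamma laws is $\psi(\beta+1)-\psi(\beta)=1/\beta$. Since $J$ is additive over products, Lemma 3.2 gives
$$\beta D(Q\|Q')\le\beta J(Q,Q')\le d. \tag{4.9}$$
Here $Q=\alpha\otimes\nu_\beta$. By (F2), $Q'$ is the law of $(Y,\mathbf I_\beta)$ when $Y$ is drawn from $\eta_\beta$.

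Choose $l_1\equiv1,l_2,l_3,\dots$ in $\mathcal A$ such that the supremum in (1.2) can be restricted to this sequence. Let $K_k\ge0$ be the maximum over the first $k$ terms, and let $l^x$ be the first of $l_1,\dots,l_k$ attaining it at $x$. Put $W(y,x):=l^x(\mathbf h(y))$. By (1.1), $\log W$ is $Q$-integrable. Since $l^x$ is affine,
$$\int W\,\mathrm dQ'=\mathbb E\int l^{\mathbf I_\beta}(\mathbf h)\,\mathrm d\eta_\beta=\mathbb E\big[l^{\mathbf I_\beta}(\mathbf I_\beta)\big],$$
which is finite because $K_k\ge0$. The variational inequality for relative entropy now gives
$$D(Q\|Q')\ge\int\log W\,\mathrm dQ+1-\int W\,\mathrm dQ'=\mathbb EK_k(\mathbf I_\beta).$$
We conclude by (4.9) and monotone convergence.

*Proof of Part (iv).* Let $\alpha$ have masses $a_0=1-d\varepsilon$ and $a_1=\dots=a_d=\varepsilon$ on $\{0,\dots,d\}$, and let $\mathbf h=(\mathbf 1_{\{1\}},\dots,\mathbf 1_{\{d\}})$. With $x_0:=1-x_1-\dots-x_d$, formula (1.2) gives $K(x)=\sum_{i=0}^da_i\log(a_i/x_i)$ on the open simplex. Writing $G_i:=\gamma_\beta(\{i\})$, we get
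$$\sum_{i=0}^d\beta a_i\,\omega\Big(\frac{G_i}{\beta a_i}\Big)=\beta\,\omega\Big(\frac{T_\beta}{\beta}\Big)+\beta K(\mathbf I_\beta).$$
On each side the summands are independent. By (3.4), with $\beta'=(1-\lambda)\beta$,
$$\mathbb Ee^{\lambda\beta K(\mathbf I_\beta)}=(1-\lambda)^{-d}\,\frac{c(\beta')}{c(\beta)}\prod_{i=0}^d\frac{c(\beta a_i)}{c(\beta'a_i)},\qquad\mathbb E[\beta K(\mathbf I_\beta)]=\sum_{i=0}^d\kappa(\beta a_i)-\kappa(\beta).$$
Let $\varepsilon\to0$. □

The next corollary gives the large deviation upper bound for arbitrary sets and finite $\beta$, with a polynomial prefactor.

**Corollary 4.5.** *Assume (1.1) and put $m:=d+1/2$.*

*(i) For every Borel set $B\subseteq\mathbb R^d$ and every real $r$ with $m\le r\le\beta\inf_BK$,*
$$\mathbb P(\mathbf I_\beta\in B)\le(er/m)^m\,e^{-r}.$$

*(ii) For every $u>0$, $\ \mathbb P\big(\beta K(\mathbf I_\beta)\ge m+\sqrt{2mu}+u\big)\le e^{-u}$.*

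*(iii) For $0<\beta'<\beta$, the total variation distance between $\nu_\beta$ and $\nu_{\beta'}$ is at most $1-(\beta'/\beta)^m$.*

*Proof.* Part (i) is trivial for $r=m$. For $r>m$ it is Markov's inequality combined with Theorem 4.4(ii) at $\lambda=1-m/r$. For Part (ii), put $w:=\sqrt{2u/m}$ and $r:=m(1+w+w^2/2)$. Since $r/m\le e^w$, the bound in (i) is at most $e^{-mw^2/2}=e^{-u}$. Part (iii) follows from $\nu_{\beta'}\ge(\beta'/\beta)^m\nu_\beta$. □

## 5. Linear transformations of Dirichlet vectors and other examples

Let $(W_1,\dots,W_N)$ have the Dirichlet law with parameters $\sigma_1,\dots,\sigma_N>0$, and let $h_1,\dots,h_N\in\mathbb R^d$. Define
$$\ell(x):=\inf\Big\{\sum_j\sigma_j\log\frac{\sigma_j}{\beta p_j}\;:\;p_j\ge0,\ \sum_jp_j=1,\ \sum_jp_jh_j=x\Big\},\qquad\beta:=\sum_j\sigma_j.$$

**Theorem 5.1.** *For all $N$, $d$, $(\sigma_j)$ and $(h_j)$, the vector $\mathbf I:=\sum_jW_jh_j$ satisfies*
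$$\mathbb E\,\ell(\mathbf I)\le d\qquad\text{and}\qquad\mathbb Ee^{\lambda\ell(\mathbf I)}\le(1-\lambda)^{-d-1/2},\quad0<\lambda<1.$$

*Proof.* Let $\alpha$ have masses $a_j:=\sigma_j/\beta$ and put $H_j:=(1,h_j)$. By Theorem 4.4 it suffices to check that $\ell=\beta K$. The function
$$\Phi(z):=\inf\Big\{\sum_ja_j\,\omega(p_j/a_j)\;:\;p_j>0,\ \sum_jp_jH_j=z\Big\}$$
is convex and has compact sublevel sets, so it equals its biconjugate. Its conjugate is $-\sum_ja_j\log(1-\langle\theta,H_j\rangle)$ when all $\langle\theta,H_j\rangle<1$, and $+\infty$ otherwise. Setting $l(x)=1-\langle\theta,(1,x)\rangle$, we get $\Phi(1,x)=K(x)$. On the other hand, $\beta\Phi(1,x)=\ell(x)$ by definition. □

Neither the number of atoms nor the size of the smallest parameter enters these bounds.

**Example 1 (Bayesian bootstrap).** If all $\sigma_j=1$ and the $h_j$ are data points, then $e^{-\ell}$ is the empirical likelihood ratio of the mean. By Corollary 4.5(ii), for every data set the region
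$$\{x:\ \ell(x)\le m+\sqrt{2mu}+u\},\qquad m=d+1/2,$$
has posterior probability at least $1-e^{-u}$. Its image under any function of the $d$ means, such as a variance or a correlation coefficient, is a credible region of at least the same level.

**Example 2 (Normalized random measures).** Let $\xi$ be a completely random measure with Lévy intensity $\tau^{-1}k(\tau)\,\mathrm d\tau\,\alpha(\mathrm dy)$, where $k$ is completely monotone. This covers the inverse Gaussian and generalized gamma cases. Suppose that $\xi(\mathbb X)>0$ and $\int\|\mathbf H\|\,\mathrm d\xi<\infty$ almost surely. Approximation by simple functions shows that $\int\mathbf H\,\mathrm d\xi$ has a Thorin law; let $\Lambda^*$ be its Cramér transform. Put $K_\xi(x):=\inf_{u>0}\Lambda^*(u,ux)$ and $\mathbf M:=\int\mathbf h\,\mathrm d\xi/\xi(\mathbb X)$. Theorem 4.2(ii) gives $\mathbb Ee^{\lambda K_\xi(\mathbf M)}\le(1-\lambda)^{-d-1}$ for $0<\lambda<1$.

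**Example 3 (Gamma regression).** Let $Y_1,\dots,Y_N$ be independent gamma variables with known shapes and rates $\langle\vartheta,x_j\rangle>0$, where $\vartheta\in\mathbb R^n$. The log-likelihood ratio statistic at the true $\vartheta$ is $\Lambda^*(X)$, for $X=\sum_jY_jx_j$. By Theorem 4.2, the exponential moments of twice this statistic are at most those of $\chi^2_{2n}$, for every design and sample size. The number $2n$ is optimal over all shapes and designs.

## 6. Appendix

### 6.1. Proof of Lemma 3.1

By Theorem 25.17 in Sato (1999), $\int_{\|z\|>1}e^{\langle\theta,z\rangle}\nu(\mathrm dz)<\infty$, and the tilted laws form a convolution semigroup with Lévy measure $e^{\langle\theta,z\rangle}\nu(\mathrm dz)$. In (3.1), write $k_\xi(r)=\int e^{-rw}U_\xi(\mathrm dw)$ by Bernstein's theorem. For $\pi$-almost every $\xi$,
$$\int_1^\infty e^{r\langle\theta,\xi\rangle}k_\xi(r)\,\frac{\mathrm dr}{r}<\infty.$$
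This forces $U_\xi$ to be carried by $\{w\ge\langle\theta,\xi\rangle\}$. Hence $e^{r\langle\theta,\xi\rangle}k_\xi(r)$ is completely monotone, and the tilted Lévy measure has the form (3.1). □

### 6.2. Proof of Lemma 3.2

Put $n=d+1$. The divergence $J$ is jointly lower semicontinuous under weak convergence. It therefore suffices to prove the bound when $\mathbf H$ is replaced by a bounded truncation and an independent Gaussian vector $\varepsilon\mathbf N$, with density $\varphi_\varepsilon$, is added to the second components.

Let $p(z):=\mathbb E\varphi_\varepsilon(z-\mathbf S_\beta)$ and $p_y:=R_{\mathbf H(y)}p$. All moments of $\mathbf S_\beta$ are now finite, so these are Schwartz functions, uniformly in $y$. Jensen's inequality gives
$$\log p(z)\ge-C(1+\|z\|^2),\qquad\|\nabla\log p\|^2\le2\varepsilon^{-2}\log(\varphi_\varepsilon(0)/p),$$
and likewise for $p_y$. These bounds justify the integrations by parts below. By (3.5), $p_y-p=-\langle\mathbf H(y),\nabla p_y\rangle$. Using also $\int\nabla p_y\,\mathrm dz=0$, we obtain
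$$\int(p_y-p)\log\frac{p_y}{p}\,\mathrm dz=\int p_y\,\langle\mathbf H(y),\nabla\log p_y-\nabla\log p\rangle\,\mathrm dz=-\int p_y\,\langle\mathbf H(y),\nabla\log p\rangle\,\mathrm dz.$$
The Mecke formula for $\gamma_\beta$ gives
$$\beta\int\mathbf H(y)\,p_y(z)\,\alpha(\mathrm dy)=\mathbb E[\mathbf S_\beta\,\varphi_\varepsilon(z-\mathbf S_\beta)]=z\,p(z)+\varepsilon^2\nabla p(z).$$
Integrating the previous identity against $\beta\alpha(\mathrm dy)$, we conclude that
$$\beta J=-\int\langle z,\nabla p\rangle\,\mathrm dz-\varepsilon^2\int\frac{\|\nabla p\|^2}{p}\,\mathrm dz\le n.\qquad\square$$
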